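# A Short Proof of the Boosting Theorem for M-ary Trees in Extreme Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the boosting theorem of Jernite, Choromanska and Sontag, which bounds the number of nodes that an $M$-ary tree needs to reach classification error $\kappa$. We give a short, self-contained proof based on the expected depth of the tree: informative splits keep the depth small, and splitting the heaviest leaf forces it to grow. The argument needs no balancedness condition, yet gives the exponent previously stated only for perfectly balanced splits. It yields the published bound for every $\kappa\le 1/2$, and for every $\kappa$ it improves the bound that the original proof derives. An example shows that the published bound is false for $\kappa$ near $1$. We then extend the analysis to trees whose pure leaves are left unsplit.

## 1 Introduction

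Tree-structured predictors make classification over very large label sets affordable. Jernite, Choromanska and Sontag (2017), henceforth JCS, learn trees of any arity $M$ by maximizing an objective $J_n$ at each node $n$. Their main theorem says that a weak advantage $J_n\ge\gamma$ at every split is enough to obtain small error.

Their proof bounds the entropy decrease child by child, using a Jensen-type theorem for strongly concave functions. It removes the resulting factors $1/p_j$ with a balancedness condition and converts the decrease into a multiplicative one. It then relies on an earlier paper to solve the recursion and to finish the error bound. Perfectly balanced splits get a separate calculation.

We replace these steps with two inequalities for the expected depth $D$ of a tree with $N$ internal nodes and $K$ labels:

$$\log_M(1+N\ln M)\;\le\;D\;\le\;\frac{8\ln K}{M^2\gamma^2}.$$

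The left inequality does not involve the labels, and the right one does not involve the order of the splits. Each takes a few lines. Together they give the theorem of JCS and its balanced corollary at once. The printed statement needs one correction: for $\kappa>1/2$ we replace its base $1/\kappa$ by $2$, and we show that some such change is unavoidable.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 treats pure leaves, and Section 6 concludes. All proofs are in the Supplementary material.

## 2 Related Work

Kearns and Mansour (1999) first analyzed top-down tree induction as boosting. Their analysis was extended to i) multi-way splits (Mansour and McAllester, 1999; simplified by Hatano, 2001), ii) many classes (Takimoto and Maruoka, 2003), and iii) the LOM tree objective, which is $J_n$ for $M=2$ (Choromanska and Langford, 2015; Choromanska et al., 2016). JCS build on the last of these, and theirs is the only earlier proof of the $M$-ary theorem that we know. Majzoubi and Choromanska (2020) state a bound of the same shape for a multi-label objective.

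The closest argument to ours is that of Daumé et al. (2017). For binary trees, they assume that each split lowers the entropy by a fixed amount, and they add up the decreases. We borrow this additive accounting. They do not treat $J_n$, and they bound the heaviest leaf by counting leaves. We bound it through the expected depth, which replaces a factor $M-1$ in the exponent by $\ln M$.

Our tools are classical: Pinsker's inequality, the chain rule for entropy, and Kraft's identity (Cover and Thomas, 2006). Pinsker's inequality is equivalent to the strong concavity of entropy that JCS use. The saving comes from applying it once, to the joint law of label and child. Goodman and Smyth (1988) related the mutual information of decision trees to prefix coding, and Böcherer and Amjad (2013) applied Pinsker's inequality node by node on rooted trees. Splitting the heaviest leaf is also the rule behind the codes of Tunstall (1967).

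## 3 Background

Let $M,K\ge2$. An input $x\sim\mathcal P$ with label $y(x)\in\{1,\dots,K\}$ is routed, deterministically or at random, down a tree $\mathcal T$. The tree has $N$ internal nodes, each with $M$ children.

The *weight* $w_n$ of a node is the probability of reaching it. Given that $n$ is reached, $q^{(n)}$ is the law of the label and $H_n$ is its entropy in nats. We set $H_n=0$ if $w_n=0$. Each leaf $l$ has a depth $d_l$ and predicts its most likely label. The error, leaf entropy and expected depth are

$$\epsilon(\mathcal T)=\sum_l w_l\big(1-\max_i q^{(l)}_i\big),\qquad G=\sum_l w_lH_l,\qquad D=\sum_l w_ld_l .$$

Splitting a leaf of weight $w$ increases $D$ by $w$, so

$$D=\sum_{n\text{ internal}}w_n. \tag{1}$$

### 3.1 Objective function

Let $p^{(n)}_j$ be the probability that an example at $n$ moves to child $j$, and let $p^{(n)}_{j|i}$ be the same probability given label $i$. The objective of JCS is

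$$J_n=\frac2M\sum_{i=1}^K q^{(n)}_i\sum_{j=1}^M\big|p^{(n)}_j-p^{(n)}_{j|i}\big|.$$

**Definition 1 (Weak Hypothesis Assumption).** A tree satisfies the assumption with advantage $\gamma>0$ if $J_n\ge\gamma$ at every internal node.

**Definition 2 (Greedy tree).** A tree is *greedy* if it is grown from the root by repeatedly splitting a leaf of largest weight.

These are the trees analyzed in the proof of JCS. Throughout, we write

$$L=\frac{8\ln K}{M^2\gamma^2},\qquad E=\frac{16(M-1)\ln K}{M^2\gamma^2\log_2e}=2(M-1)L\ln2 .$$

### 3.2 The statement of JCS

Put $B=M(1-2\gamma)+2\gamma$. Besides $J_n\ge\gamma$, JCS use the balancedness condition $2\gamma/M\le p_j\le B/M$. Since the $p_j$ sum to one, it forces $B\ge1$. They give three sufficient conditions:

| Place in JCS | Condition | Conclusion |
|---|---|---|
| Theorem 1 | $N\ge(1/\kappa)^{BE}$ | $\epsilon(\mathcal T)\le\kappa$ |
| Corollary 1 (all $p_j=1/M$) | $N\ge(1/\kappa)^{E}$ | $\epsilon(\mathcal T)\le\kappa$ |
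| Proof of Theorem 1 | $N\ge\big(2(M-1)\ln K/\kappa\big)^{BE}$ | $G\le\kappa$ |

It therefore suffices to work with the exponent $E$. At $\kappa=0$ the thresholds are infinite, so we take $\kappa>0$.

**Remark 1.** We read two details of their assumption as their proof does.

- They ask for a good split under *every* input distribution. That never holds, since a point mass gives $J_n=0$. Their proof uses only the splits actually made, as in Definition 1.
- They print $\gamma\in[m,1-m]$ with $m=\frac M2\min_jp_j$, but they use $\gamma\le m$, which is the balancedness condition above. The printed interval cannot be intended. Splitting six equally likely labels into groups of sizes $1,2,3$ gives $J_n=22/27$ and $m=1/4$. Then $\gamma=3/4$ would be allowed, $B$ would be $0$, and this one split would suffice for every $\kappa$, although its error is $1/2$.

## 4 Theoretical Results

We first bound the expected depth from both sides and then deduce the error bound.

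### 4.1 Properties of the expected depth

The first lemma says that each unit of expected depth removes a fixed amount of label entropy.

**Lemma 1.** Every tree satisfying the Weak Hypothesis Assumption has

$$\epsilon(\mathcal T)\le G\le\Big(1-\frac DL\Big)\ln K .$$

In particular, $D\le L$.

The second says that a large greedy tree is deep, however unbalanced its splits are.

**Lemma 2.** Every greedy tree has $M^D\ge1+N\ln M$.

### 4.2 Error bound

**Theorem 1.** Let $\mathcal T$ be a greedy tree with $N\ge1$ internal nodes that satisfies the Weak Hypothesis Assumption. Then

$$\epsilon(\mathcal T)\le G\le\Big(1-\frac{3\ln N}{2E}\Big)\ln K. \tag{2}$$

Consequently, for every $\kappa>0$:

- **(a)** if $N\ge\max\{1/\kappa,\,2\}^{E}$, then $\epsilon(\mathcal T)\le\kappa$;
- **(b)** if $N\ge(\ln K/\kappa)^{E}$, then $\epsilon(\mathcal T)\le G\le\kappa$.

Part (a) gives the first two rows of the table for all $\kappa\le1/2$, with no balancedness condition. Part (b) improves the third row for all $\kappa$. The first two rows do not extend to every $\kappa\le1$:

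**Proposition 1.** Let $M=2$, let $K$ be a power of $2$, and let $N<K$. There is a greedy tree with $N$ perfectly balanced splits, each with $J_n=1$, whose error is $1-(N+1)/K$. Hence Theorem 1 of JCS fails at $\kappa=0.95$, and their Corollary 1 fails at $\kappa=0.7$.

The discrepancy arises at the end of their proof, where the factor $2(M-1)\ln K$ disappears from the base.

**Remark 2.** The two lemmas also give

$$N\le\frac{M^L-1}{\ln M},$$

a size bound that does not depend on $\kappa$. Similarly, the right side of (2) is negative once $N\ge2^E$. So for $\kappa\le1/2$, greedy growth meets a leaf with no split of advantage $\gamma$ *before* it reaches the threshold of JCS. This limitation belongs to their hypotheses, whichever proof is used. The next section removes it.

## 5 Extension to Trees with Pure Leaves

Call a leaf *pure* if $H_l=0$. Such a leaf makes no errors and has no split with $J_l>0$, so it is natural to split the heaviest *impure* leaf instead. Every tree covered by Theorem 1 also follows this rule.

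Under this rule the assumption can hold indefinitely. Take $M=K=2$ and a non-atomic input distribution with label proportions $2/3$ and $1/3$. Send three quarters of the majority class left and everything else right. Then $J_n=2/3$, the left child is pure, and the right child has proportions $1/3$ and $2/3$, so the step can be repeated.

Lemma 1 still gives a boosting bound.

**Theorem 2.** Let $\mathcal T$ be grown by repeatedly splitting a heaviest impure leaf, and suppose that it satisfies the Weak Hypothesis Assumption. For every $\kappa\in(0,1]$,

$$N\ge(e/\kappa)^{(M-1)L}\quad\Longrightarrow\quad\epsilon(\mathcal T)\le\kappa .$$

Here $(M-1)L=E/(2\ln2)$, so for $\kappa\le0.07$ this threshold is below $(1/\kappa)^E$. Soltani Moakhar et al. (2026) obtain a bound of similar form for influence-based splitting by a two-phase argument. Their two phases correspond to the two ranges of the integral in our proof.

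## 6 Conclusion

The boosting theorem for $M$-ary trees reduces to two facts about expected depth. The weak advantage caps it at $L$, and each greedy split raises $M^D$ by at least $\ln M$. Balancedness plays no role. The first fact also yields a guarantee at every error level when pure leaves are left unsplit.

---

# Supplementary material

## A Theoretical proofs

The first three proofs are the whole argument for the main theorem. They use Pinsker's inequality for probability vectors, $\mathrm{KL}(a\|b)\ge\frac12\|a-b\|_1^2$, whose standard proof is recalled at the end.

**Proof of Lemma 1.** Fix an internal node $n$ with children $n_1,\dots,n_M$, and omit the superscript $(n)$. Let $a_{ij}=q_ip_{j|i}$ be the joint law of label and child, and let $b_{ij}=q_ip_j$ be the product of its marginals. By the definition of $J_n$, we have $\|a-b\|_1=MJ_n/2$. The label law at $n_j$ is $(a_{ij}/p_j)_i$, so

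$$H_n-\sum_jp_jH_{n_j}=\sum_{i,j}a_{ij}\ln\frac{a_{ij}}{q_ip_j}=\mathrm{KL}(a\|b)\ge\frac{M^2\gamma^2}{8}=\frac{\ln K}{L}.$$

Multiply by $w_n$ and sum over the internal nodes. Since $w_np_j=w_{n_j}$, the left side telescopes to $H_{\rm root}-G\le\ln K-G$. By (1), the right side sums to $(D/L)\ln K$. This proves the bound on $G$.

At each leaf, $1-\max_iq^{(l)}_i\le-\ln\max_iq^{(l)}_i\le H_l$. Hence $\epsilon(\mathcal T)\le G$. ∎

**Proof of Lemma 2.** The numbers $M^{-d_l}$ sum to $1$ over the leaves, because this holds for the root alone and each split preserves the sum. So at any stage the largest leaf weight $w$ satisfies

$$w\ge\sum_lw_lM^{-d_l}\ge M^{-D},$$

where the second step is the convexity of $d\mapsto M^{-d}$. Splitting that leaf increases $M^D$ by

$$M^D(M^w-1)\ge M^Dw\ln M\ge\ln M .$$

Initially $M^D=1$, and the claim follows. ∎

**Proof of Theorem 1.** By Lemma 2, the bound $\ln M>2/3$, and one term of the binomial expansion,

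$$M^{4D}\ge(1+2N/3)^4\ge4(2N/3)^3\ge N^3 .$$

Since $M\le2^{M-1}$, this gives $3\ln N\le4D(M-1)\ln2=2ED/L$. Substituting into Lemma 1 proves (2).

For (a), $N\ge2^E$ makes the right side of (2) at most $(1-\frac32\ln2)\ln K<0<\kappa$ (see Remark 2). For (b), the inequality $1-\frac32s\le e^{-s}$ for $s\ge0$ turns (2) into $G\le N^{-1/E}\ln K\le\kappa$. ∎

**Proof of Proposition 1.** Let $K=2^k$, let $x$ be uniform on $\{0,1\}^k$, and give each string its own label. A node of depth $d<k$ routes by bit $d+1$, so $p_1=p_2=1/2$ and $J_n=1$. Greedy growth fills the tree level by level. Each of the $N+1$ leaves classifies exactly one string correctly, which gives the stated error.

For Theorem 1 of JCS, take $\gamma=1/2$. This satisfies both versions of the condition on $\gamma$ in Remark 1, and gives $B=1$ and $E=16\ln2\,\ln K$. At $\kappa=0.95$ the threshold is below $K^{0.57}$.

For their Corollary 1, take $\gamma=1$, so that $E=4\ln2\,\ln K$. At $\kappa=0.7$ the threshold is below $K^{0.99}$.

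In both cases $N=\lceil K^{0.99}\rceil$ meets the threshold, while the error tends to $1$ as $K\to\infty$. ∎

**Proof of Theorem 2.** Suppose that $\epsilon(\mathcal T)>\kappa$. Let $v_t$ be the weight of the $t$-th node split, and let $u_t$ be the total weight of the impure leaves just before that split. Put $R_t=\sum_{s=t}^Nv_s$, so that $R_1=D\le L$ and $R_{N+1}=0$. We need three bounds on $u_t$.

1. There are $1+(t-1)(M-1)\le t(M-1)$ leaves at that time, so $u_t\le t(M-1)v_t$.
2. Pure leaves are never split and make no errors, so $u_t\ge\epsilon(\mathcal T)>\kappa$.
3. Splits $t,\dots,N$ all lie in subtrees rooted at those impure leaves. Apply Lemma 1 to the subtree at such a leaf $l$, with the input conditioned on reaching $l$. By (1), its internal nodes have total weight at most $Lw_l$. Summing over $l$ gives $u_t\ge R_t/L$.

Since $v_t=R_t-R_{t+1}$, these bounds give

$$\frac{\ln N}{M-1}<\sum_{t=1}^N\frac{v_t}{u_t}\le\sum_{t=1}^N\int_{R_{t+1}}^{R_t}\frac{dr}{\max\{\kappa,r/L\}}\le\int_0^L\frac{dr}{\max\{\kappa,r/L\}}=L\ln\frac e\kappa .$$

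Thus $N<(e/\kappa)^{(M-1)L}$. ∎

**Proof of Pinsker's inequality.** We may assume that $a$ vanishes wherever $b$ does, since otherwise the divergence is infinite. Restrict to the support of $b$, and let $r_s=b+s(a-b)$ and $f(s)=\mathrm{KL}(r_s\|b)$. Then $f$ is continuous on $[0,1]$ and $f(0)=f'(0)=0$. For $0\le s<1$, the Cauchy–Schwarz inequality and $\sum_zr_s(z)=1$ give

$$f''(s)=\sum_z\frac{(a_z-b_z)^2}{r_s(z)}\ge\|a-b\|_1^2 .$$

Integrating twice yields $f(1)\ge\frac12\|a-b\|_1^2$. ∎
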